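# Implicit Bias of Muon on Deep ReLU Networks: Reaching the Global Max-Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

On linear models, Muon maximizes the margin measured in the spectral norm. On deep networks, the known characterizations stop at first-order (KKT) conditions, which do not imply optimality. We prove a global result. Consider a ReLU network of any depth and of width at least $2n(n+1)$, trained on any $n$ multiclass examples by stochastic Muon with weight decay $\lambda$. The gradient noise must have full rank but may be arbitrarily small. With slowly decreasing step sizes, and from every initialization in the spectral-norm ball of radius $1/\lambda$, the loss converges almost surely to its global minimum over that ball. At depth $L$, for small $\lambda$, the margin then comes within $\lambda^L\log(2nk)$ of the largest spectral margin of any network of that depth, where $k$ is the number of classes. The noise never has to cross a loss barrier: at step size $\eta$ the optimum is reached in $e^{o(1/\eta)}$ steps, whereas SGD can remain trapped for $e^{\Omega(1/\eta)}$ steps. For unit-norm data, we further show that the robustness radius certified by the optimal margin approaches the best radius of any classifier, at the sharp rate $1/L$.

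## 1 Introduction

Muon [1] replaces the momentum of each weight matrix by its polar factor. Combined with decoupled weight decay, it is now used to train large language models [2]. An overparameterized network can fit its training data in many ways, so understanding this optimizer requires knowing which fit it selects.

Fan, Schmidt and Thrampoulidis [3] answered this for multiclass linear classifiers: Muon attains the maximum spectral-norm margin. They left nonlinear networks open. For homogeneous networks, Tsilivis et al. [4] and Gronich and Vardi [5] show that limit directions of the corresponding flows are KKT points of the margin problem. That problem is nonconvex, and its KKT points need not be optimal, already in the Euclidean case [6]. The general global results that we know of concern gradient flow on infinitely wide two-layer networks [7, 8]. We therefore ask:

> *Does Muon find the **globally** optimal spectral margin of a **deep** ReLU network, and what kind of classifier does this produce?*

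**Table 1.** Guarantees on the solution selected by training.

| Reference | Model | Algorithm | Guarantee |
|---|---|---|---|
| [3] | linear | full-batch Muon | global |
| [4] | homogeneous | spectral flow, after the data are fitted | KKT |
| [5] | smooth homogeneous | Muon flow, direction assumed to converge | KKT |
| [9] | smooth loss | Muon with weight decay | KKT |
| [7, 8] | two layers, infinite width | (perturbed) gradient flow | global, Euclidean |
| **This paper** | **ReLU, any depth, finite width** | **stochastic Muon with weight decay** | **global** |

We make three contributions.

1. We show that the spectral-norm ball of a wide ReLU network has no loss barriers. From any suboptimal point, a path of constant loss leads to a point where the loss can be decreased (Sec. 4).
2. We prove that discrete-time stochastic Muon, with momentum and backpropagated gradients, reaches the global minimum over this ball (Theorems 1 and 2). It therefore attains the global max-margin up to $\lambda^L\log(2nk)$. We assume neither that the data become fitted nor that the direction converges. The main step shows that Muon can be steered along the paths above at arbitrarily small large-deviation cost, although both the loss and the update are nonsmooth.
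3. For unit-norm data whose classes are at distance $\delta$, we show that the optimal margin at depth $L$ is $(1-O(1/L))\,\delta/\sqrt2$, and that the rate is sharp (Theorem 3). On deep networks, Muon thus finds a classifier whose certified $\ell_2$ radius on the training set is nearly the optimal value $\delta/2$.

The convergence results are asymptotic. We do not prove a polynomial running time.

## 2 Preliminaries

**Notations.** For a tuple of matrices $\theta=(W_1,\dots,W_L)$, let $\|\theta\|$ be the largest of their spectral norms. The dual norm $\|\theta\|_*$ is the sum of their nuclear norms. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product over all entries, $H^\dagger$ for the pseudoinverse, and $\sigma$ for the entrywise ReLU.

**Setup.** The data are arbitrary vectors $h_1,\dots,h_n$ with labels $y_i\in[k]$, where $k\ge2$. The network has $L\ge2$ weight matrices and $m$ neurons in each hidden layer:
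$$H_0=[h_1,\dots,h_n],\qquad Z_\ell=W_\ell H_{\ell-1},\qquad H_\ell=\sigma(Z_\ell).$$
The entries of $Z_1,\dots,Z_{L-1}$ are the *preactivations*, and the columns of $Z_L\in\mathbb R^{k\times n}$ are the logits. The cross-entropy loss and the unnormalized margin are
$$\mathcal L(\theta)=\frac1n\sum_{i}\log\sum_{c\in[k]}e^{Z_L[c,i]-Z_L[y_i,i]},\qquad q(\theta)=\min_{i,\;c\ne y_i}\big(Z_L[y_i,i]-Z_L[c,i]\big).$$
The spectral margin is $\gamma(\theta)=q(\theta)/\|\theta\|^L$. For a weight decay $\lambda>0$, put
$$\gamma_L=\max_{\|\theta\|\le1}q(\theta),\qquad \mathcal B=\{\theta:\|\theta\|\le1/\lambda\},\qquad \mathcal L^\star=\min_{\mathcal B}\mathcal L .$$

A *pattern* $A$ assigns a gate in $\{0,1\}$ to every preactivation. Replacing each ReLU by multiplication with its gate gives a smooth loss $\mathcal L_A$. The pattern is *consistent* with $\theta$ if positive preactivations have gate $1$ and negative ones have gate $0$. In that case $\mathcal L_A(\theta)=\mathcal L(\theta)$. Backpropagation returns an element of
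$$\mathcal D(\theta)=\operatorname{conv}\{\nabla\mathcal L_A(\theta):A\text{ is consistent with }\theta\}.$$
This map has a closed graph and compact convex values.

**Optimization Methods.** Fix $\kappa>0$. Given stochastic gradients $G_t$, Muon with weight decay performs
$$M_t=\beta_tM_{t-1}+(1-\beta_t)G_t,\qquad \theta_{t+1}=(1-\lambda\eta_t)\theta_t-\eta_t\Delta_t,\qquad \beta_t=1-\kappa\eta_t. \tag{1}$$
The step sizes are deterministic and satisfy $\eta_t\max\{\lambda,\kappa\}\le1$. The update $\Delta_t$ is any non-anticipating choice with
$$\|\Delta_t\|\le1,\qquad \langle M_t,\Delta_t\rangle\ge\|M_t\|_*-\sqrt{\eta_t}. \tag{2}$$
The layerwise polar factor $UV^\top$ satisfies (2), and so does its Nesterov variant when $\eta_t$ is small. The coupling of $\beta_t$ to $\eta_t$ follows Lai, Lin and Zhang [10]. With fixed momentum, Muon can fail even on convex nonsmooth problems [10, 11].

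**Assumptions.** The first assumption does not involve the depth or the input dimension.

**Assumption 1.** The width satisfies $m\ge2n(n+1)$.

**Assumption 2.** There are constants $b\ge\tau>0$ such that $G_t=g_t+\xi_t$, where $g_t\in\mathcal D(\theta_t)$ is determined by the past $\mathcal F_t$, and
$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad |\xi_t|\le b,\qquad \Sigma_t:=\operatorname{Cov}(\xi_t\mid\mathcal F_t)\succeq\tau^2I .$$

For example, one may take a full-batch or uniformly sampled mini-batch gradient and add independent signs $\pm\tau$ to its entries, for any $\tau>0$. Some noise is needed for a result from every initialization, since noiseless Muon with truncated SVD never leaves $\theta=0$.

Let $\Gamma=b+\max\{|g|:g\in\mathcal D(\theta),\ \theta\in\mathcal B\}$. The recursion keeps the state $x_t=(\theta_t,M_{t-1})$ in the compact set
$$\mathcal X=\mathcal B\times\{M:|M|\le\Gamma\}.$$
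We allow any initial state in $\mathcal X$, such as $M_{-1}=0$ with any $\theta_0\in\mathcal B$. An **$\eta$-run** is a process satisfying (1), (2) and Assumption 2, with all step sizes in $[\eta,2\eta]$. Conditionally on the past, the remainder of an $\eta$-run is again an $\eta$-run. Constants may depend on the data and on $L,m,\lambda,\kappa,b,\tau$.

## 3 A Control Framework with a Proxy Function

We describe an atypical stretch of noise by its local average $u$, which we treat as a control. Put $\nu=\tau^2/b\le b$. A *solution with control $u(\cdot)$*, where $|u|\le\nu$, is a Lipschitz curve $x=(\theta,M)$ in $\mathcal X$ such that, at almost every time,
$$\dot\theta=-\lambda\theta-\Delta,\qquad \dot M=\kappa(g+u-M),\qquad \Delta\in\partial\|M\|_*,\quad g\in\mathcal D(\theta). \tag{3}$$
Solutions need not be unique. The three lemmas of this section use standard tools and are proved in App. A.

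**Lemma 1 (Limit dynamics).** *Fix $T>0$ and a vector $v$ with $|v|\le\nu$. Consider a sequence of trajectories of (1)–(2) in $\mathcal X$ with $g_t\in\mathcal D(\theta_t)$ and $|\xi_t|\le b$, each stopped when its step sizes first sum to at least $T$. Suppose that, along the sequence,*
$$\max_t\eta_t\to0\qquad\text{and}\qquad \max_j\Big|\sum_{t<j}\eta_t(\xi_t-v)\Big|\to0 .$$
*Place $x_j$ at time $\sum_{t<j}\eta_t$ and interpolate linearly. Then a subsequence converges uniformly on $[0,T]$ to a solution with control $v$. Likewise, any sequence of solutions whose controls converge uniformly to a continuous $u$ has a subsequence converging uniformly to a solution with control $u$.*

**Construction of $\mathcal G$.** Because of momentum, the loss is not monotone along (3). We use the Frank–Wolfe gap of the momentum as a proxy for the available descent, and add it to the loss:
$$\mathcal G(\theta,M)=\|M\|_*+\lambda\langle M,\theta\rangle=\lambda\max_{\psi\in\mathcal B}\langle M,\theta-\psi\rangle\ge0,\qquad \mathcal E=\mathcal L+\mathcal G/\kappa. \tag{4}$$
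The energy $\mathcal E$ is a case of the Lion-$\mathcal K$ Lyapunov function [9, 12].

**Lemma 2 (Energy identity).** *Along every solution, $\dot{\mathcal E}=-(1+\lambda/\kappa)\mathcal G-\langle u,\dot\theta\rangle$ almost everywhere.*

**Lemma 3 (Critical levels).** *There is a finite set $\mathcal C\subset\mathbb R$ with the following property. If a solution with $u=0$ has constant energy $e$ on $[0,1]$, then $\mathcal G=0$ along it and $e\in\mathcal C$.*

Without noise, the dynamics can stall at a suboptimal level in $\mathcal C$. The next section finds a way out of every such level.

## 4 Geometry of the Spectral-Norm Ball

A **slide** is a continuous path $\psi:[0,1]\to\mathcal B$ with constant logits that, on $[0,1)$, is smooth and keeps the sign ($-$, $0$ or $+$) of every preactivation fixed.

**Freeing neurons.** The spectral constraints depend on a hidden layer only through two Gram matrices. This lets us remove neurons without changing the logits or increasing any norm.

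**Lemma 4 (Pruning).** *At any width, finitely many slides lead from any $\theta\in\mathcal B$ to a network in which at most $n(n+1)$ neurons of each hidden layer have a nonzero incoming or outgoing weight.*

*Proof.* First move each $W_\ell$ linearly to $W_\ell H_{\ell-1}H_{\ell-1}^\dagger$. No preactivation changes and no norm increases. Afterwards
$$W_\ell=Z_\ell H_{\ell-1}^\dagger\quad\text{for all }\ell. \tag{5}$$
Under (5), a neuron whose row of $Z_\ell$ vanishes has zero incoming and outgoing weights.

Suppose a hidden layer $Z_\ell$ has more than $n(n+1)$ nonzero rows $z_j^\top$. The pairs $(z_jz_j^\top,\sigma(z_j)\sigma(z_j)^\top)$ lie in a space of dimension $n(n+1)$. Hence there are coefficients $a_j$, supported on these rows, with
$$\sum_ja_jz_jz_j^\top=0,\qquad\sum_ja_j\sigma(z_j)\sigma(z_j)^\top=0,\qquad\min_ja_j=-1 .$$
Put $R_s=\operatorname{diag}(\sqrt{1+sa_j})$ and $K=H_\ell^\top H_\ell$. Then $Z_\ell^\top R_s^2Z_\ell=Z_\ell^\top Z_\ell$ and $H_\ell^\top R_s^2H_\ell=K$.

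Replace $(W_\ell,W_{\ell+1})$ by $(R_sW_\ell,W_{\ell+1}R_s)$. The features of layer $\ell$ become $R_sH_\ell$. Since $W_{\ell+1}=Z_{\ell+1}K^\dagger H_\ell^\top$, the next layer receives
$$W_{\ell+1}R_s^2H_\ell=Z_{\ell+1}K^\dagger K=Z_{\ell+1}.$$
By (5), the matrices $W_\ell^\top R_s^2W_\ell$ and $W_{\ell+1}R_s^2W_{\ell+1}^\top$ do not depend on $s$, so both spectral norms are constant. The path is therefore a slide. It preserves (5), because $(R_sH_\ell)^\dagger=K^\dagger H_\ell^\top R_s$. At $s=1$ it removes a nonzero row. Repeating this proves the lemma. ∎

In particular, under Assumption 1, the values $\mathcal L^\star$ and $\gamma_L$ are optimal among depth-$L$ networks of **all** widths.

**Controlling the kinks.** Call $\psi\in\mathcal B$ **$(C,d)$-regular** if
$$\langle g,\theta-\psi\rangle\ge\mathcal L(\theta)-\mathcal L(\psi)-C|\theta-\psi|^2\quad\text{for all }\theta\in\mathcal B\text{ with }|\theta-\psi|\le d\text{ and all }g\in\mathcal D(\theta). \tag{6}$$
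ReLU losses are in general not weakly convex, so (6) need not hold with uniform constants. We will verify it along our paths using two facts.

First, let $2C_0>0$ bound the Hessians of all $\mathcal L_A$ on $\mathcal B$. For $A$ consistent with $\theta$, Taylor's theorem gives
$$\langle\nabla\mathcal L_A(\theta),\theta-\psi\rangle\ge\mathcal L(\theta)-\mathcal L_A(\psi)-C_0|\theta-\psi|^2. \tag{7}$$
Second, the definition of consistency gives:

**(S)** If every nonzero preactivation of $\psi$ has the same sign at $\theta$, then every pattern consistent with $\theta$ is consistent with $\psi$.

**Lemma 5 (Slides are regular).** *For every slide $\psi$ and every $s_1<1$, there is $d>0$ such that $\psi(s)$ is $(C_0,d)$-regular for all $s\le s_1$.*

*Proof.* The nonzero preactivations of $\psi(s)$ are bounded away from zero on $[0,s_1]$, and preactivations are Lipschitz on $\mathcal B$. For small $d$, (S) therefore gives $\mathcal L_A(\psi(s))=\mathcal L(\psi(s))$ in (7). Taking convex combinations gives (6). ∎

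**Leaving a plateau.** A block-diagonal matrix has the spectral norm of its largest block. The middle layers of a second network can thus be stored in the freed neurons at no cost in norm. This step fails for the Euclidean norm.

**Lemma 6 (Exit).** *Under Assumption 1, let $\theta\in\mathcal B$ satisfy $\mathcal L(\theta)>\mathcal L^\star$. Finitely many slides lead from $\theta$ to a point $\psi_0$ with the following property. There are $C>0$ and points $\psi_s\in\mathcal B$, with $\psi_s\to\psi_0$ as $s\downarrow0$, such that $\mathcal L(\psi_s)<\mathcal L(\theta)$ and $\psi_s$ is $(C,|\psi_s-\psi_0|)$-regular for all small $s>0$.*

*Proof.* Use Lemma 4 to prune $\theta$ to $(W_\ell)$, and to prune a global minimizer to $(W_\ell^\star)$. After permuting the neurons of the latter, the two networks occupy disjoint groups of neurons. In block form, let $\psi_s$ have layers
$$\begin{bmatrix}\cos s\;W_1\\ \sin s\;W_1^\star\end{bmatrix},\qquad \begin{bmatrix}W_\ell&0\\0&W_\ell^\star\end{bmatrix}\ \ (1<\ell<L),\qquad \begin{bmatrix}\cos s\;W_L&\ \sin s\;W_L^\star\end{bmatrix}.$$
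Each layer has spectral norm at most $1/\lambda$. Growing the middle blocks $W_\ell^\star$ linearly from zero is a slide from the pruned network to $\psi_0$, because the second group receives no input.

The preactivations of $\psi_s$ are $\cos s\,Z_\ell$ and $\sin s\,Z_\ell^\star$. Its logits are $\cos^2s\,Z_L+\sin^2s\,Z_L^\star$. By convexity of the loss in the logits,
$$\mathcal L(\psi_s)\le\cos^2s\,\mathcal L(\theta)+\sin^2s\,\mathcal L^\star<\mathcal L(\theta).$$

To prove regularity, take $\theta'\in\mathcal B$ with $|\theta'-\psi_s|\le|\psi_s-\psi_0|$, and a pattern $A$ consistent with $\theta'$. For small $s$, (S) shows that $A$ is consistent with $\psi_0$. With gates $A$, the logits of $\psi_s$ are then $\cos^2s\,Z_L$ plus $\sin^2s$ times a bounded matrix. Hence
$$\mathcal L_A(\psi_s)\le\mathcal L(\psi_s)+C_1s^2,$$
with $C_1$ independent of $s$ and $A$.

The nonzero preactivations of $\psi_s$ have size at least a constant times $s$. So there is $r>0$, independent of $s$, such that $|\theta'-\psi_s|<rs$ implies $\mathcal L_A(\psi_s)=\mathcal L(\psi_s)$, by (S). If instead $|\theta'-\psi_s|\ge rs$, then $C_1s^2\le C_1r^{-2}|\theta'-\psi_s|^2$. In both cases (7) gives (6) with $C=C_0+C_1r^{-2}$. ∎

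## 5 Implicit Bias of Muon at Any Fixed Depth

Fix $\varepsilon>0$ and a level $a\in(\mathcal L^\star,\mathcal L^\star+\varepsilon)\setminus\mathcal C$, and let
$$\mathcal U=\{x\in\mathcal X:\mathcal E(x)<a\}.$$
We show that escaping from $\mathcal U$ has probability $e^{-\Omega(1/\eta)}$, while entering it has probability $e^{-o(1/\eta)}$. The central argument is given here, and the remaining proofs are in App. B.

**Staying near the optimum.** A *block* is a stretch of steps that ends when their sizes first sum to at least $1$.

**Lemma 7 (Staying).** *There is $c>0$ such that the following holds for small $\eta$. With probability at least $1-e^{-2c/\eta}$, an $\eta$-run started in $\mathcal U$ has $\mathcal E\le\mathcal L^\star+\varepsilon$ throughout its first block and ends that block in $\mathcal U$.*

**The cost of reaching the optimum.** Call $\alpha>0$ *sufficient at $x$* if there are an open neighborhood $V$ of $x$ in $\mathcal X$ and constants $T,\bar\eta>0$ with the following property: for all $\eta\le\bar\eta$, every $\eta$-run started in $V$ visits $\mathcal U$ within $T/\eta$ steps with probability at least $e^{-\alpha/\eta}$.

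Let $\mathcal I(x)\in[0,\infty]$ be the infimum of the sufficient values. By definition, $\mathcal I$ is upper semicontinuous and vanishes on $\mathcal U$. A change of measure bounds the cost of making the noise follow a feedback rule.

**Lemma 8 (Steering).** *Let $u$ be a continuous function on $\mathcal X$ with $|u|\le\nu$, and let $\mathcal I(x)\ge\alpha$. Then some solution on $[0,\infty)$ starts at $x$, has control $u(x(s))$, and satisfies*
$$\mathcal I(x(T))\ge\alpha-\tau^{-2}\int_0^T|u(x(s))|^2\,ds\qquad\text{for all }T\ge0 .$$

The key observation is that moving a distance $h$ along a slide costs $O(h^2)$. An entire slide then costs $O(h)$, which is arbitrarily small.

**Lemma 9 (Zero cost).** *Under Assumptions 1 and 2, $\mathcal I=0$ on $\mathcal X$.*

*Proof.* Suppose not. Then for all small $\alpha>0$ the compact set $S_\alpha=\{\mathcal I\ge\alpha\}$ is nonempty. It is disjoint from $\mathcal U$.

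*Step 1: a fixed lowest level.* Let $e(\alpha)=\min_{S_\alpha}\mathcal E\ge a$. Apply Lemma 8 with $u=0$ at any minimizer. The solution stays in $S_\alpha$, so its energy is constant by Lemma 2. By Lemma 3, $e(\alpha)\in\mathcal C$ and $\mathcal G=0$ at the minimizer.

The function $e(\cdot)$ is monotone and takes finitely many values. It therefore equals a constant $e>\mathcal L^\star$ on some interval $[\alpha_1,\alpha_2]$ with $0<\alpha_1<\alpha_2$. For $\alpha$ in this interval, define the nonempty compact set
$$P_\alpha=\{\theta:\ (\theta,M)\in S_\alpha\text{ and }\mathcal E(\theta,M)=e\text{ for some }M\}.$$
Any such pair has $\mathcal G=0$. By (4), it satisfies
$$\mathcal L(\theta)=e,\qquad\langle M,\psi-\theta\rangle\ge0\quad\text{for all }\psi\in\mathcal B. \tag{8}$$

*Step 2: one short move.* We claim that for every $C>0$ there is $C'$ with the following property. Let $\alpha\in(\alpha_1,\alpha_2]$, and let $(\theta^0,M^0)\in S_\alpha$ have energy $e$. Let $\psi\in\mathcal B$ and $d=|\psi-\theta^0|$. Suppose that $\psi$ is $(C,d)$-regular and that
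$$\mathcal L(\psi)\le e,\qquad 2Cd\le\nu,\qquad C'd<\alpha-\alpha_1 .$$
Then
$$\psi\in P_{\alpha'},\qquad\text{where }\ \alpha'=\alpha-C'\min\{d,\ d^2+\langle M^0,\psi-\theta^0\rangle\}. \tag{9}$$

To prove this, let $u$ be the projection of $2C(\theta-\psi)$ onto $\{|u|\le\nu\}$. Then $u=\nabla\Phi(\theta)$, where $\Phi$ is strictly increasing in $|\theta-\psi|$ and equals $C|\theta-\psi|^2$ when $|\theta-\psi|\le d$. Take the solution from $(\theta^0,M^0)$ given by Lemma 8, and write $J(T)=\tau^{-2}\int_0^T|u|^2$.

As long as $J(T)\le\alpha-\alpha_1$, the solution stays in $S_{\alpha_1}$, so $\mathcal E\ge e$. By Lemma 2, $\mathcal E+\Phi$ starts at $e+Cd^2$ and decreases at rate at least $\mathcal G$. Therefore
$$|\theta-\psi|\le d\ \text{ on }[0,T],\qquad\int_0^T\mathcal G\le Cd^2. \tag{10}$$

Now let $Y=\langle M,\theta-\psi\rangle$. Since $\langle M,\dot\theta\rangle=-\mathcal G$, we have
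$$\dot Y=\kappa\langle g+u,\theta-\psi\rangle-\kappa Y-\mathcal G .$$
By (4), $Y\le\mathcal G/\lambda$. Regularity and the bound $\mathcal L(\theta)\ge e-\mathcal G/\kappa$ give
$$\langle g+u,\theta-\psi\rangle\ge C|\theta-\psi|^2-\mathcal G/\kappa .$$
Together these yield $\kappa C|\theta-\psi|^2\le\dot Y+(2+\kappa/\lambda)\mathcal G$. Integrating and using (10),
$$\kappa C\int_0^T|\theta-\psi|^2\le\Gamma|\theta(T)-\psi|+\langle M^0,\psi-\theta^0\rangle+(2+\kappa/\lambda)Cd^2. \tag{11}$$

The left side is a constant multiple of $J(T)$. The right side is $O(d)$, because $\mathcal B$ is bounded. For a suitable $C'$ we get $J(T)\le C'd<\alpha-\alpha_1$. By continuity of $J$, the bounds (10) and (11) hold for all $T$.

It follows that $|\theta-\psi|^2+\mathcal G$ is integrable on $[0,\infty)$. Along some times $T_j\to\infty$, the state therefore converges to a point $(\psi,M)$ with $\mathcal G=0$. Evaluating (11) at $T_j$ also gives $J(\infty)\le C'(d^2+\langle M^0,\psi-\theta^0\rangle)$, provided $C'$ was chosen large enough. Since $S_{\alpha'}$ is closed, it contains $(\psi,M)$. The energy of this point is $\mathcal L(\psi)\le e$, so it equals $e$. This proves (9).

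*Step 3: following a slide.* Let $\psi(\cdot)$ be a slide with $\psi(0)\in P_\alpha$, and let $\alpha_1<\alpha'<\alpha$. We show that $\psi(1)\in P_{\alpha'}$.

Fix $s_1<1$ and divide $[0,s_1]$ into intervals of equal length $h$. We apply (9) successively along this grid. Each move has $d=O(h)$ and ends at loss $e$. For small $h$, Lemma 5 supplies regularity with $C=C_0$.

The first move lowers $\alpha$ by $O(h)$. At a later grid point $s$, with associated momentum $M$, apply (8) to the point $\psi(s-h)$. This gives
$$\langle M,\psi(s+h)-\psi(s)\rangle\le\langle M,\psi(s+h)-2\psi(s)+\psi(s-h)\rangle=O(h^2).$$
Each later move thus lowers $\alpha$ by $O(h^2)$, and the total decrease is $O(h)$. For small $h$, this total is below $\alpha-\alpha'$, and every move satisfies $2C_0d\le\nu$ and $C'd<\alpha'-\alpha_1$. Hence $\psi(s_1)\in P_{\alpha'}$. Letting $s_1\to1$ gives $\psi(1)\in P_{\alpha'}$.

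*Step 4: contradiction.* Take $\theta\in P_{\alpha_2}$, so that $\mathcal L(\theta)=e>\mathcal L^\star$. By Step 3, the point $\psi_0$ of Lemma 6 lies in $P_\alpha$ for some $\alpha>\alpha_1$. For small $s$, Step 2 then gives $\psi_s\in P_{\alpha_1}$. By (8), $\mathcal L(\psi_s)=e$, which contradicts Lemma 6. ∎

**Global convergence.** Lemmas 7 and 9 yield the main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is $c(\varepsilon)>0$ with the following property. For every $\alpha>0$ there is $\bar\eta(\varepsilon,\alpha)>0$ such that every $\eta$-run with $\eta\le\bar\eta(\varepsilon,\alpha)$, from any initial state in $\mathcal X$, satisfies*
$$\mathbb P\big(\mathcal L(\theta_t)>\mathcal L^\star+\varepsilon\big)\le e^{-c(\varepsilon)/\eta}\qquad\text{for all }t\ge e^{\alpha/\eta}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\eta_t=c_t/\log(t+2)$.*

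*(i) If $c_t$ is a positive constant, however small, then $\mathcal L(\theta_t)\to\mathcal L^\star$ in probability.*

*(ii) If $c_t$ decreases to zero slowly enough, as specified in App. B, then $\mathcal L(\theta_t)\to\mathcal L^\star$ almost surely.*

*(iii) In case (ii), if $\lambda^L\log(2nk)<\gamma_L$, then almost surely*
$$\liminf_{t\to\infty}\gamma(\theta_t)\ge\gamma_L-\lambda^L\log(2nk).$$

**Remark 1.** These results are not instances of simulated annealing. On a landscape with barriers, annealing needs $\alpha$ and $c_t$ to exceed a positive threshold [13]. SGD with weight decay has such a barrier whenever $L\ge3$, at every width. Near the origin $|g|=O(|\theta|^2)$, so the flow $\dot\theta=-\lambda\theta-g$ contracts. The proof of Lemma 7, with $|\theta|$ in place of $\mathcal E$, shows that SGD started there keeps a loss near $\log k$ for $e^{\Omega(1/\eta)}$ steps with high probability. For Muon, Theorem 1 holds for every $\alpha>0$.

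## 6 Implicit Bias of Muon at Large Depth

We now compute the margin that Theorem 2 delivers. In this section, $\mathbf x_1,\dots,\mathbf x_n$ are distinct unit vectors in $\mathbb R^d$ carrying at least two labels. The inputs are $h_i=(\mathbf x_i,\sqrt d)$, where the last coordinate provides a first-layer bias. Put
$$\delta=\min_{y_i\ne y_j}|\mathbf x_i-\mathbf x_j|,\qquad\delta_0=\min_{i\ne j}|\mathbf x_i-\mathbf x_j| .$$

**Margin and robustness.** The network is $\|\theta\|^L$-Lipschitz, so each difference of two logits is $\sqrt2\|\theta\|^L$-Lipschitz. It therefore predicts $y_i$ on the open ball of radius $\gamma(\theta)/\sqrt2$ around $\mathbf x_i$ [14]. No classifier has this property for a radius above $\delta/2$, since two balls with different labels would overlap. Thus $\gamma_L\le\delta/\sqrt2$.

**Layers as maps on Gram matrices.** Write $K\to K'$ if finitely many vectors $z_j\in\mathbb R^n$ satisfy
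$$\sum_jz_jz_j^\top\preceq K,\qquad\sum_j\sigma(z_j)\sigma(z_j)^\top=K' .$$
If $Z^\top Z\preceq H^\top H$, then $W=ZH^\dagger$ has spectral norm at most one and $WH=Z$. Each arrow is therefore realized by one layer of norm at most one.

Arrows can be added and multiplied by nonnegative scalars. A matrix is *completely positive* if it is a sum of terms $zz^\top$ with $z\ge0$. Every such matrix satisfies $K\to K$. The next lemma moves points closer together at a cost that is quadratic in the size of the move.

**Lemma 10 (One contraction step).** *Let $E=K'-K$ be symmetric, with zero diagonal and entries in $[0,\beta]$. If $K'-\mu I$ is completely positive for some $\mu>0$, then $K+\frac{n^2\beta^2}{4\mu}I\to K'$.*

*Proof.* Put $w=\mu/(n-1)$. For each ordered pair $i\ne j$, let $z_{ij}=\sqrt w\,\big(e_i-\frac{E_{ij}}{2w}e_j\big)$, where $e_i$ is the $i$-th basis vector. Then
$$\sum_{i\ne j}z_{ij}z_{ij}^\top\preceq\mu I-E+\frac{n^2\beta^2}{4\mu}I,\qquad\sum_{i\ne j}\sigma(z_{ij})\sigma(z_{ij})^\top=\mu I .$$
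Adding the arrow $K'-\mu I\to K'-\mu I$ proves the claim. ∎

In App. C we chain these steps to collapse each class to a point.

**Theorem 3.** *For $L\ge3$ and $m\ge n(n+1)$,*
$$\frac{\delta}{\sqrt2}\Big(1-\frac{520\,n^3}{\delta_0^6\,(L-2)}\Big)\le\gamma_L\le\frac{\delta}{\sqrt2}.$$
*The order $1/L$ is sharp: the four-point XOR dataset has $\gamma_L\le\frac{\delta}{\sqrt2}\sqrt{1-1/L}$ at every width.*

Combining Theorems 2(iii) and 3 identifies the classifier that Muon finds.

**Corollary 1.** *Let $\varepsilon\in(0,1)$. Suppose that $L\ge2+1040\,n^3/(\varepsilon\delta_0^6)$ and $\lambda^L\log(2nk)\le\varepsilon\delta/3$. In the setting of Theorem 2(ii), almost surely, every sufficiently late iterate predicts $y_i$ on the whole ball of radius $(1-\varepsilon)\delta/2$ around $\mathbf x_i$, for every $i$.*

**Remark 2.** Goujon [15] and Murari, Furuya and Schönlieb [16] proved that ReLU networks with free biases and spectral norms at most one approximate every 1-Lipschitz map. For that class, the limit $\delta/\sqrt2$ follows from their results, and we do not claim it as new. Depth requirements for such networks are studied in [17]. Theorem 3 supplies the explicit finite-sample bound needed for the homogeneous architecture trained here.

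## 7 Related Works

Gradient descent maximizes the Euclidean margin of linear classifiers [18], and on homogeneous networks it reaches KKT points of the margin problem [19]. For Muon, the linear result of [3] has been extended to mini-batches [20] and, in KKT form, to homogeneous networks [4, 5]. These results do not use weight decay. With weight decay, Muon acts as a Frank–Wolfe method on a spectral-norm ball [9, 21]. Stationarity for nonsmooth losses is proved in [10]. Global max-margin results for infinitely wide two-layer networks appear in [7, 8], and our passage from weak regularization to margins follows [8].

Sec. 4 builds on known landscape arguments. Removing a unit by a linear dependence and regrowing it is used for parallel architectures by Haeffele and Vidal [22]. The count $n(n+1)$ from pairs of Gram matrices is due to Jacot et al. [23], for Euclidean regularization. Storing a second network in unused neurons appears in Kuditipudi et al. [24]. The closest work is Zhang et al. [25], who prove that the interpolating two-layer ReLU networks within Muon's constraint form a connected set at large width. We use the fact that the spectral ball permits all these moves at every depth, and we verify (6) along them.

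Sec. 5 takes the viewpoint of Freidlin and Wentzell [26]. Azizian et al. [27] use that theory to estimate the global convergence time of SGD on smooth objectives. Our limit dynamics are set-valued and have non-unique solutions, so we work directly with the function $\mathcal I$. The tools in App. A come from stochastic approximation for differential inclusions [28] and the calculus of conservative fields [29].

## 8 Conclusion

Stochastic Muon with small weight decay attains nearly the global spectral max-margin of wide ReLU networks of any depth. At large depth, this margin certifies nearly optimal robustness on the training set.

Several limitations remain. The threshold $\bar\eta$ and the schedule in Theorem 2(ii) come from compactness and are not explicit, and the time $e^{o(1/\eta)}$ need not be polynomial. The proof uses weight decay and full-rank noise, which mini-batching alone need not provide. It does not cover a fixed number of Newton–Schulz steps. The width and depth bounds are also far above practical sizes. Obtaining a polynomial hitting time and removing weight decay are the main open problems.

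## A Facts about the Limit Dynamics

**Proof of Lemma 1.** The interpolated paths are uniformly Lipschitz, so a subsequence converges uniformly to a curve $x(\cdot)$ in $\mathcal X$. Let $F(x)$ be the set of velocities allowed by (3) with $u=0$. This map is bounded, has a closed graph, and has convex values.

Fix a time $s<T$ and $\zeta>0$. We have $M_t-M_{t-1}=O(\eta_t)$, and the error in (2) tends to zero. So, far enough along the subsequence, every step taken close enough to time $s$ satisfies
$$\operatorname{dist}\Big(\frac{x_{t+1}-x_t}{\eta_t}-(0,\kappa\xi_t),\ F(x(s))\Big)\le\zeta .$$
Average this with weights $\eta_t$ over a short interval $[s,s']$ and pass to the limit. By convexity and the hypothesis on the noise,
$$\operatorname{dist}\Big(\frac{x(s')-x(s)}{s'-s}-(0,\kappa v),\ F(x(s))\Big)\le\zeta .$$
Thus (3) holds wherever $x$ is differentiable. For a sequence of solutions, the same argument applies with integrals in place of sums. ∎

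**Chain rule.** Along any Lipschitz curve $\theta(\cdot)$, at almost every time,
$$\tfrac{d}{ds}\mathcal L(\theta)=\langle g,\dot\theta\rangle\qquad\text{for all }g\in\mathcal D(\theta). \tag{12}$$
Indeed, the Lipschitz function $\mathcal L(\theta(s))-\mathcal L_A(\theta(s))$ vanishes at all times when $A$ is consistent with $\theta(s)$. Its derivative therefore vanishes at almost all of those times. There are finitely many patterns, so (12) follows by taking convex combinations.

**Proof of Lemma 2.** Let $\Delta\in\partial\|M(s)\|_*$. The function $s'\mapsto\|M(s')\|_*-\langle\Delta,M(s')\rangle$ is nonnegative and vanishes at $s$. Hence $\frac{d}{ds}\|M\|_*=\langle\Delta,\dot M\rangle$ almost everywhere. Since $\langle M,\dot\theta\rangle=-\mathcal G$,
$$\dot{\mathcal G}=\langle\dot M,\Delta+\lambda\theta\rangle+\lambda\langle M,\dot\theta\rangle=-\kappa\langle g+u,\dot\theta\rangle-(\kappa+\lambda)\mathcal G .$$
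Divide by $\kappa$ and add (12). ∎

**Proof of Lemma 3.** Lemma 2 and continuity give $\mathcal G\equiv0$. Thus $\mathcal L(\theta(s))=e$ and $-M(s)\in N(\theta(s))$, where $N(\theta)$ is the normal cone of $\mathcal B$ at $\theta$.

For $s'>s$, equation (3) expresses $\theta(s')$ as a convex combination of $\theta(s)$, with weight $e^{-\lambda(s'-s)}>0$, and another point of $\mathcal B$. A linear function minimized over $\mathcal B$ at $\theta(s')$ is then also minimized at $\theta(s)$. So $-M(s')\in N(\theta(s))$ for all $s'\ge s$.

For almost every $s$, it follows that $g=M+\dot M/\kappa$ lies in $\operatorname{span}N(\theta(s))$. Hence $e\in\mathcal C:=\mathcal L(\Theta)$, where
$$\Theta=\{\theta\in\mathcal B:\mathcal D(\theta)\cap\operatorname{span}N(\theta)\ne\emptyset\}.$$

It remains to show that $\mathcal C$ is finite. The set $\Theta$ is definable in the real field with exponentiation. That structure is o-minimal [30], so each of its definable sets is a finite union of connected $C^1$ manifolds [31, Ch. 7]. The velocity of a $C^1$ curve in $\Theta\subset\mathcal B$ is orthogonal to $N(\theta)$ at interior times. By (12) and the definition of $\Theta$, the loss is constant along the curve. It is therefore constant on each of the finitely many manifolds. ∎

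## B Implicit Bias at Any Fixed Depth

**Proof Overview.** Lemma 1 reduces each stretch of training to an event about partial sums of the noise. Under the true law, this event gives Lemma 7. Under a tilted law, it gives Lemma 8. Repeated attempts to enter $\mathcal U$ then give Theorem 1, and applying that theorem on successive windows gives Theorem 2.

**Proof of Lemma 7.** Consider a solution with $u=0$ and $\mathcal E(x(0))\le a$. By Lemma 2, it has $\mathcal E\le a<\mathcal L^\star+\varepsilon$ on $[0,1]$. It also has $\mathcal E(x(1))<a$, since otherwise its energy would be constantly $a\notin\mathcal C$, contradicting Lemma 3.

Hence there is $r>0$ such that both conclusions of the lemma hold whenever $\eta\le r$ and all partial sums $\sum_{t<j}\eta_t\xi_t$ in the block have norm at most $r$. Otherwise, Lemma 1 would produce a solution contradicting the previous paragraph.

A block has at most $1/\eta+1$ steps, and each martingale increment has norm at most $2\eta b$. The maximal Azuma inequality, applied to each coordinate, bounds the probability of a partial sum exceeding $r$ by $e^{-2c/\eta}$, for some $c>0$ and all small $\eta$. ∎

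**Proof of Lemma 8.** *Constant controls.* Fix $h>0$ and $|v|\le\nu$. We first find a solution from $x$ with control $v$ such that
$$\mathcal I(x)\le\mathcal I(x(h))+h|v|^2/\tau^2. \tag{13}$$
Let $R$ be the set of endpoints $x(h)$ of such solutions. By Lemma 1, $R$ is compact, and it is nonempty (take $\xi_t=v$). The upper semicontinuous function $\mathcal I$ attains its maximum on $R$. If this maximum is infinite, (13) is immediate.

Otherwise, fix $\alpha'>\max_R\mathcal I$. A finite cover of $R$ gives an open set $V\supset R$ and a constant $T$ such that, for small $\eta$, every $\eta$-run from $V$ visits $\mathcal U$ within $T/\eta$ steps with probability at least $e^{-\alpha'/\eta}$.

Given an $\eta$-run, let $N\le h/\eta+1$ be the first index with $\sum_{t<N}\eta_t\ge h$. By Lemma 1, there is $r>0$ such that, if $\eta\le r$ and $|x_0-x|\le r$, then $x_N\in V$ on the event
$$\Omega=\Big\{\max_{j\le N}\Big|\sum_{t<j}\eta_t(\xi_t-v)\Big|\le r\Big\}.$$

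Define a probability measure $\mathbb Q$ by the density
$$\Lambda=\prod_{t<N}\big(1+\langle\Sigma_t^{-1}v,\xi_t\rangle\big).$$
Each factor is nonnegative, because $|v|b/\tau^2\le1$. Its conditional mean is $1$, and its conditional second moment is at most $1+|v|^2/\tau^2$.

Under $\mathbb Q$, the conditional mean of $\xi_t$ is $v$. Doob's inequality gives $\mathbb Q(\Omega^c)\le4N\eta^2b^2/r^2$, which is at most $1/2$ for small $\eta$. By Cauchy–Schwarz,
$$\mathbb P(\Omega)\ge\frac{\mathbb Q(\Omega)^2}{\mathbb E[\Lambda^2]}\ge\frac14e^{-N|v|^2/\tau^2}.$$
Multiplying by $e^{-\alpha'/\eta}$ shows that every number above $\alpha'+h|v|^2/\tau^2$ is sufficient at $x$. Letting $\alpha'\downarrow\max_R\mathcal I$ proves (13).

*Feedback controls.* Apply (13) on consecutive intervals of length $h$, each time with $v$ equal to the value of $u$ at the current state. This gives a solution $x^h$ with a piecewise constant control $u^h$, such that
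$$\mathcal I(x^h(jh))\ge\alpha-\tau^{-2}\int_0^{jh}|u^h|^2\qquad\text{for all }j .$$
These curves are uniformly Lipschitz. Along some sequence $h\to0$, they converge locally uniformly to a curve $x(\cdot)$, and $u^h\to u(x(\cdot))$ locally uniformly. The limit is a solution by Lemma 1. The inequality passes to the limit because $\mathcal I$ is upper semicontinuous. ∎

**Proof of Theorem 1.** Take $c$ from Lemma 7. It suffices to treat $\alpha\le c/2$. By Lemma 9 and compactness of $\mathcal X$, there is $T$ such that, for small $\eta$, every $\eta$-run visits $\mathcal U$ within $T/\eta$ steps with probability at least $e^{-\alpha/(2\eta)}$.

Put $N=\lceil e^{\alpha/\eta}\rceil$. For small $\eta$, the probability of no visit by step $N$ is at most
$$\exp\Big(-\big\lfloor N/\lceil T/\eta\rceil\big\rfloor\,e^{-\alpha/(2\eta)}\Big)\le e^{-2c/\eta}.$$
After the first visit, at most $N$ blocks are needed to reach step $N$. By Lemma 7 and $\mathcal L\le\mathcal E$,
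$$\mathbb P\big(\mathcal L(\theta_N)>\mathcal L^\star+\varepsilon\big)\le(N+1)e^{-2c/\eta}\le e^{-c/\eta}.$$
For $t\ge N$, apply this bound conditionally to the run starting at step $t-N$. ∎

**Proof of Theorem 2.** Suppose $c_t$ is nonincreasing and $c_{\lfloor t/2\rfloor}\le\frac32c_t$ for large $t$. Then, for large $t$, the steps from $\lfloor t/2\rfloor$ to $t$ have sizes in $[\eta_t,2\eta_t]$. If $\alpha\le c_t/2$, this window is longer than $e^{\alpha/\eta_t}\le\sqrt{t+2}$. If also $\eta_t\le\bar\eta(\varepsilon,\alpha)$, Theorem 1 gives
$$\mathbb P\big(\mathcal L(\theta_t)>\mathcal L^\star+\varepsilon\big)\le(t+2)^{-c(\varepsilon)/c_t}. \tag{14}$$

(i) For constant $c_t$, take $\alpha=c_t/2$ in (14).

(ii) Choose integers $t_j$ with $t_{j+1}\ge2t_j+2$ and
$$1/\log(t_j+2)\le\min_{i\le j}\bar\eta\big(1/i,\,1/(2j)\big).$$
"Slowly enough" means that, for large $t$, we have $c_{\lfloor t/2\rfloor}\le\frac32c_t$, and $c_t\ge1/j$ when $t\in[t_j,t_{j+1})$. One example is $c_t=1/j$ on these intervals, for large $j$.

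Fix $\varepsilon=1/i$ and use $\alpha=1/(2j)$ on $[t_j,t_{j+1})$. Then (14) holds for all large $t$. Its right side is summable because $c_t\to0$. The Borel–Cantelli lemma, together with $\mathcal L(\theta_t)\ge\mathcal L^\star$, proves the claim.

(iii) Put $p=e^{-\gamma_L/\lambda^L}$, so that $nkp<1/2$. Scaling a max-margin network to norm $1/\lambda$ shows that $\mathcal L^\star\le(k-1)p$. By (ii), almost surely $\mathcal L(\theta_t)\le kp$ for all large $t$. For such $t$,
$$\log\big(1+e^{-q(\theta_t)}\big)\le n\mathcal L(\theta_t)\le nkp .$$
Hence $e^{-q(\theta_t)}\le2nkp$, that is, $q(\theta_t)\ge\gamma_L/\lambda^L-\log(2nk)>0$. Dividing by $\|\theta_t\|^L\le\lambda^{-L}$ completes the proof. ∎

## C Implicit Bias at Large Depth

**Proof of Theorem 3.** The upper bound was proved in Sec. 6. For the lower bound, Lemma 4 allows us to use any width.

*A path of Gram matrices.* Put $\bar\gamma=\delta/\sqrt2$ and $T=L-2$. Let $Y\in\mathbb R^{k\times n}$ hold the one-hot labels, and define
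$$K^{\rm in}=H_0^\top H_0,\qquad K^{\rm out}=(d+1-\bar\gamma^2)\mathbf 1\mathbf 1^\top+\bar\gamma^2Y^\top Y,\qquad K^\circ=(d+1-\bar\gamma^2)\mathbf 1\mathbf 1^\top+\bar\gamma^2I .$$
All three matrices have diagonal $d+1$ and are completely positive. For $K^{\rm in}$, this holds because it is the Gram matrix of the nonnegative vectors $(\mathbf 1+\mathbf x_i,\mathbf 1-\mathbf x_i)/\sqrt2$. For the other two, it follows from $\bar\gamma^2\le2\le d+1$.

For $s\in[0,1]$, let
$$\varphi(s)=\frac{\delta_0^2}{\delta^2}s(1-s)\le s,\qquad K(s)=(1-s)K^{\rm in}+(s-\varphi(s))K^{\rm out}+\varphi(s)K^\circ .$$
Then $K(s)-\frac{\delta_0^2}2s(1-s)I$ is completely positive. For $i\ne j$,
$$\frac{d}{ds}K(s)_{ij}=\begin{cases}\frac12\big(|\mathbf x_i-\mathbf x_j|^2-\delta^2\big),&y_i\ne y_j,\\[2pt] \frac12\big(|\mathbf x_i-\mathbf x_j|^2-\delta_0^2(1-2s)\big),&y_i=y_j.\end{cases}$$
Both expressions lie in $[0,4]$.

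*Following the path in $T$ layers.* For $0\le j\le T$, set
$$s_j=\sin^2\frac{\pi j}{2T},\qquad K_j=K(s_j)+\frac{\delta_0^2}{2T^2}I,\qquad\mu_j=\frac{\delta_0^2}2\Big(s_j(1-s_j)+\frac1{T^2}\Big).$$
The matrix $K_j-\mu_jI$ is completely positive. Moreover,
$$s_j-s_{j-1}=\sin\frac\pi{2T}\,\sin\Big(\frac{\pi j}T-\frac\pi{2T}\Big)\le\frac\pi{2T}\Big(2\sqrt{s_j(1-s_j)}+\frac\pi{2T}\Big).$$
Since $\frac{\pi^2}4\big(4+\frac{\pi^2}4\big)<16$, Cauchy–Schwarz gives $(s_j-s_{j-1})^2\le32\mu_j/(\delta_0^2T^2)$. Lemma 10 with $\beta=4(s_j-s_{j-1})$ now yields
$$K_{j-1}+\frac{128n^2}{\delta_0^2T^2}I\to K_j .$$
Unused multiples of $I$ can be carried through each layer, because $I\to I$. Put $\omega=130n^2/(\delta_0^2T)$. As $\delta_0\le2\le n$, this covers all $T$ increments and the initial term $\delta_0^2/(2T^2)$. Hence $T$ arrows lead from $K^{\rm in}+\omega I$ to $K_T\succeq\bar\gamma^2Y^\top Y$.

*The first and last layers.* The weight vector $\big(\mathbf x_i,-(1-\delta_0^2/2)/\sqrt d\big)$ has squared norm at most $2$. Its preactivation on $h_j$ is $(\delta_0^2-|\mathbf x_i-\mathbf x_j|^2)/2$, which is positive only for $j=i$. Stacking these $n$ vectors and dividing by $\sqrt{2n}$ gives $K^{\rm in}\to\frac{\delta_0^4}{8n}I$.

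Mix this arrow, with weight $p$, with $K^{\rm in}\to K^{\rm in}$. We obtain
$$K^{\rm in}\to(1-p)(K^{\rm in}+\omega I),\qquad\text{where }\ \frac p{1-p}=\frac{8n\omega}{\delta_0^4}=\frac{1040n^3}{\delta_0^6T}.$$
After $T+1=L-1$ hidden layers, the Gram matrix therefore dominates $(1-p)\bar\gamma^2Y^\top Y$. A last layer of norm at most one produces the logits $\sqrt{1-p}\,\bar\gamma Y$. Thus
$$\gamma_L\ge\bar\gamma\Big(1+\frac{1040n^3}{\delta_0^6T}\Big)^{-1/2}\ge\bar\gamma\Big(1-\frac{520n^3}{\delta_0^6T}\Big).$$

*Sharpness.* Take the points $e_1,e_2,-e_1,-e_2$ in $\mathbb R^2$ with labels $1,2,1,2$, so that $\delta/\sqrt2=1$. For a matrix $U$ with columns $u_1,\dots,u_4$, and with $u_5=u_1$, define
$$Q(U)=\sum_{i=1}^4|u_i-u_{i+1}|^2,\qquad\chi(U)=|u_1-u_2+u_3-u_4| .$$
Cauchy–Schwarz gives $\chi^2\le Q$. At the input, $\chi=0$ and $Q=8$. A matrix of norm at most one increases neither quantity.

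For a ReLU, comparing entries shows that $Q(\sigma(Z))+Q(\sigma(-Z))\le Q(Z)$. Since $\sigma(Z)=Z+\sigma(-Z)$,
$$\chi(\sigma(Z))\le\chi(Z)+\sqrt{Q(Z)-Q(\sigma(Z))}.$$
For $\|\theta\|\le1$, summing over the $L-1$ hidden layers and applying Cauchy–Schwarz gives
$$\chi(Z_L)^2\le(L-1)\big(8-Q(Z_L)\big)\le(L-1)\big(8-\chi(Z_L)^2\big).$$
Thus $\chi(Z_L)^2\le8(1-1/L)$. Adding the four margin inequalities gives $4q(\theta)\le\sqrt2\,\chi(Z_L)$, and hence $q(\theta)\le\sqrt{1-1/L}$. ∎
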